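# A Sharp Separation Condition for Basis Pursuit with Szegő Kernels on a Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when basis pursuit over the normalized Szegő kernels of the whole unit disk returns a finite combination of kernels whose parameters lie on one circle $|a|=r$. The signal is assumed to be known exactly in $H^2(\mathbb D)$. We prove that angular separation $2\pi(1-r^2)$ suffices, for any number of kernels and any complex coefficients. This separation cannot be reduced when $1/(1-r^2)$ is an integer. For every $r$, the largest set on the circle that is recovered for all coefficients has exactly $\lfloor 1/(1-r^2)\rfloor$ points. The proof extends the Fejér partition of unity from the integers to arbitrary separated sets. As an application, we show that the sharp frequency separation for exponentials in $L^2(0,\infty)$ with a common damping rate $\gamma$ is $4\pi\gamma$.

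*Keywords:* Hardy space; Szegő kernel; basis pursuit; super-resolution; digamma function.

*AMS Subject Classification:* 30H10, 30E05, 41A20, 94A12

## 1. Introduction

A redundant dictionary offers many expansions of the same signal. Basis pursuit (BP) [6] selects one whose coefficients have the least $\ell^1$ norm. In the Hardy space $H^2(\mathbb D)$, the natural dictionary consists of the normalized Szegő kernels

$$d_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad a\in\mathbb D .$$

When every parameter is allowed, BP becomes a problem about complex measures on $\mathbb D$ with the total variation norm:

$$\min\|\mu\|\quad\text{subject to}\quad f=\int_{\mathbb D}d_a\,d\mu(a). \tag{1.1}$$

Call a set $\{a_1,\dots,a_K\}$ *recoverable* if, for all nonzero complex $c_j$, the measure $\sum c_j\delta_{a_j}$ is the unique solution of (1.1) for $f=\sum c_jd_{a_j}$.

Qian, Li and Mai [13] apply BP to kernels arranged on concentric circles. Their analysis begins with the Gram matrix of the kernels on a single circle. Its eigenvalues do not say which expansion BP selects, and this leads to our question. How closely may kernels be placed on a circle before BP prefers another expansion, possibly on other circles?

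Separation conditions have been studied most closely for measures on $\mathbb R/\mathbb Z$ observed through the Fourier coefficients of order at most $M$. For large $M$, Candès and Fernandez-Granda [5] proved recovery at separation $2/M$, later improved to $1.26/M$ [9]. Ferreira Da Costa and Dai [10] showed that $1/M$ is asymptotically necessary. General kernels are treated in [2, 3, 12], where sufficient conditions are given without identifying optimal constants. Shah *et al.* [14] use the present kernels, with a different normalization, to obtain error bounds in system identification.

An exact answer is available for two kernels, in dual form. Bonk [4] and Terada and Yanagihara [15] determined the possible values at two points of a holomorphic function with $(1-|z|^2)^p|F(z)|\le1$, and our problem corresponds to $p=1/2$. We know of no earlier sharp condition for an unrestricted number of Szegő kernels.

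Let $0<r<1$ and $N=1/(1-r^2)$. We prove two statements about subsets of the circle $|a|=r$.

- Every set with angular separation at least $2\pi/N$ is recoverable (Theorem 4.1).
- A recoverable set has at most $N$ points, and exactly $N$ only if it is a regular polygon (Theorem 4.2).

Only the true parameters are confined to the circle. The competing measures range over the whole disk, and (1.1) does not use $r$. We do not treat true parameters of different moduli, finite sampling, or noise.

We use the dual certificate method of [5, 8]. Certificates are usually obtained by correcting a sum of translates of one kernel, with some loss in the constant. We instead construct interpolating functions whose moduli have a controlled sum, in the spirit of P. Beurling's functions [11, Ch. VII], by prescribing each modulus explicitly.

Section 2 collects the preliminaries, and Section 3 constructs the interpolating functions. The two main theorems follow in Section 4. Section 5 computes an example beyond the threshold, and Section 6 treats damped exponentials.

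## 2. Preliminaries and Notations

For $F$ holomorphic in $\mathbb D$, write $F^\sharp(a)=\sqrt{1-|a|^2}\,F(a)$. If $F\in H^2$, then $F^\sharp(a)=\langle F,d_a\rangle$. The first two lemmas are the standard duality statements, adapted to certificates that need not belong to $H^2$.

**Lemma 2.1.** *Suppose that $|F^\sharp|\le1$ in $\mathbb D$, with strict inequality off a circle $|a|=r$. If $d\mu_0=F^\sharp d|\mu_0|$, then $\mu_0$ is the unique solution of (1.1) for $f=\int d_a\,d\mu_0$.*

*Proof.* Let $\mu$ also represent $f$. Pair $f$ with $z^nF(\varrho z)$ and let $\varrho\uparrow1$. Dominated convergence gives

$$\int a^nF^\sharp\,d\bar\mu=\int a^n\,d|\mu_0|,\qquad n\ge0 .$$

The case $n=0$ gives $\|\mu\|\ge\|\mu_0\|$. If equality holds, then $d\mu=F^\sharp d|\mu|$ and $\mu$ is carried by the circle. The positive measures $|\mu|$ and $|\mu_0|$ then have the same Fourier coefficients, so $\mu=\mu_0$. $\square$

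**Lemma 2.2.** *If $\sum c_j\delta_{a_j}$ solves (1.1) and all $c_j\neq0$, then there is a holomorphic $F$ with $|F^\sharp|\le1$ and $F^\sharp(a_j)=c_j/|c_j|$.*

*Proof.* Norm the representable signals by the infimum in (1.1). The Hahn–Banach theorem gives a functional $\Phi$ of norm one with $\Phi(f)=\sum|c_j|$. Integration over $|a|=\varrho$ shows that $z^n$ has norm at most $\varrho^{-n}(1-\varrho^2)^{-1/2}$ for every $0<\varrho<1$. Hence $\sum\bar a^nz^n$ converges in this norm to $(1-\bar az)^{-1}$, and $F(a)=\overline{\Phi((1-\bar az)^{-1})}$ is holomorphic. It satisfies $|F^\sharp|\le1$ and $\sum\bar c_jF^\sharp(a_j)=\sum|c_j|$. $\square$

Let $\psi=\Gamma'/\Gamma$ and $\alpha=1/12$. For $\zeta=x+is$, put $x_n=|x|+n+\frac12$ and

$$\Psi(\zeta)=\operatorname{Re}\psi(\tfrac12+|x|+is)=\lim_{J\to\infty}\Big(\log J-\sum_{n=0}^{J-1}\frac{x_n}{x_n^2+s^2}\Big),\qquad \Upsilon(\zeta)=\sum_{n\ge0}\frac{x_n}{(x_n^2+s^2)^2}. \tag{2.1}$$

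**Lemma 2.3.** *The following statements hold.*

(a) *As a distribution, $\Delta\Psi=\pi^2\operatorname{sech}^2(\pi s)\,\delta_0(x)$.*

(b) *We have $\Psi(\zeta)\ge\Psi(x)+s^2\Upsilon(\zeta)$ and $2\Upsilon(\zeta)\ge(|\zeta|^2+\frac14)^{-1}$.*

(c) *The function $e^{\Psi(x)}$ is convex on $[0,\infty)$.*

(d) *The function $\kappa_*(x)=\log(x^2+\alpha)-2\Psi(x)$ is nonnegative, decreasing and integrable on $[0,\infty)$.*

(e) *For $m\ge\frac12$, we have $\Psi'(m)=m/(m^2+B^2)$ for a number $B=B(m)\in[0.23,\sqrt\alpha\,]$.*

*Proof.* The function $\Psi$ is harmonic for $x\ne0$. By the reflection formula, $\partial_x\Psi$ jumps at $x=0$ by $2\operatorname{Re}\psi'(\frac12+is)=\pi^2\operatorname{sech}^2\pi s$. This proves (a).

The first inequality in (b) holds term by term. The second follows by summing

$$\frac{2x_n}{(x_n^2+s^2)^2}\ge\frac1{(x_n-\frac12)^2+s^2+\frac14}-\frac1{(x_n+\frac12)^2+s^2+\frac14}.$$

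Part (c) is the known inequality $\chi=(\psi')^2+\psi''>0$; see [1]. It holds because $\chi$ vanishes at infinity and

$$\chi(x)-\chi(x+1)=\frac2{x^2}\Big(\psi'(x)-\frac1x-\frac1{2x^2}\Big)>0 .$$

For $x>0$, the Poisson formula gives

$$\Psi'(x)=\int_{\mathbb R}\frac{x}{x^2+\tau^2}\,\frac\pi2\operatorname{sech}^2(\pi\tau)\,d\tau .$$

The weight is a probability density of variance $\alpha$. Thus $x/\Psi'(x)$ is the harmonic mean of $x^2+\tau^2$, and is at most $x^2+\alpha$. Together with $\kappa_*(x)=O(x^{-2})$, this proves (d) and the upper bound in (e). By the Cauchy–Schwarz inequality, the harmonic mean has derivative at least one with respect to $x^2$. Therefore $B(m)^2\ge B(\frac12)^2=3/\pi^2-\frac14>0.23^2$. $\square$

From now on $t=2\pi s$, and expressions at $s=0$ are understood as limits. For $0\le\ell\le\frac12$, we use the classical sum

$$S(\ell,s)=\sum_{n\in\mathbb Z}\frac1{(n+\ell)^2+s^2}=\frac{\sinh t}{t}\,\frac{\pi^2}{\sin^2\pi\ell+\sinh^2\pi s}, \tag{2.2}$$

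which decreases in $\ell$. Put $\eta(\zeta)=1/S\big((\frac12-|x|)_+,s\big)$. Since

$$\frac1{S(\ell,s)}=\frac s\pi\big(\sin^2\pi\ell\,\coth\pi s+\cos^2\pi\ell\,\tanh\pi s\big),$$

we have

$$\eta(\zeta)\ge\frac{s\tanh\pi s}{\pi}\quad\text{for all }x,\qquad \eta(\zeta)\ge\frac{\cos^2\pi x}{\pi^2}\quad\text{for }|x|\le\tfrac12. \tag{2.3}$$

## 3. Interpolating Functions for Separated Nodes

We first need harmonic functions tangent to $\Psi$. For $m\ge\frac12$ and $B=B(m)$, set

$$\rho=|\zeta+iB|^2,\quad \rho_0=x^2+B^2,\quad \rho_m=m^2+B^2,\quad C=\frac{e^{2\Psi(m)}}{\rho_m},\quad \beta=\frac{\zeta-iB}{\zeta+iB}\cdot\frac{m+iB}{m-iB}.$$

Define $H_m$ by

$$2H_m(\zeta)=\log(C\rho)+\operatorname{Re}\beta-1=\log(C\rho)-\frac{2Bs}\rho-\frac{2B^2|\zeta-m|^2}{\rho\rho_m}. \tag{3.1}$$

The first expression shows that $H_m$ is harmonic for $s>-0.23$. The second shows that $\Psi-H_m$ vanishes at $\zeta=m$, together with its gradient. We measure the excess of $H_m$ over $\Psi+\eta\Upsilon$ by

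$$R_m=2(H_m-\Psi-\eta\Upsilon),\qquad I(s)=\int_{\mathbb R}\sup_{m\ge1/2}\big(R_m(x+is)\big)_+\,dx .$$

**Lemma 3.1.** *The function $I$ is bounded on $[0,2/\pi]$, and $I(s)=0$ for $s\ge2/\pi$.*

*Proof.* The tangent line of $e^\Psi$ at $m$ and Lemma 2.3(c)–(e) give

$$C\,\frac{(mx+B^2)^2}{\rho_m}\le e^{2\Psi(x)}\le x^2+\alpha,\qquad x\ge0. \tag{3.2}$$

Write $e^{i\phi}=(m+iB)/(m-iB)$ and $\epsilon=(\alpha-B^2)/(4B^2)$. Take $x=m\alpha/B^2$ in (3.2). Since $(\alpha-B^2)(m^2-B^2)\ge0$, we obtain

$$C-1\le\frac{B^2(\alpha-B^2)}{\alpha m^2+B^4}\le\frac{2B^2(\alpha-B^2)}{(\alpha+B^2)\rho_m}=\frac{2\epsilon}{1+2\epsilon}(1-\cos\phi).$$

Let $s\ge0$, so that $U=\operatorname{Re}\beta\le1$. Minimizing over $\operatorname{Im}\beta$ and using $\cos\phi>0$, we find

$$\begin{aligned}\frac{|\zeta|^2+\alpha}{\rho}&=\frac{1+|\beta|^2}2+\epsilon|\beta-e^{i\phi}|^2\\&\ge\frac{1+U^2}2+\frac{\epsilon}{1+2\epsilon}(1+U^2-2U\cos\phi)\\&\ge C\,\frac{1+U^2}2\ge Ce^{U-1}.\end{aligned}$$

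Hence

$$2H_m(\zeta)\le\log(|\zeta|^2+\alpha),\qquad s\ge0. \tag{3.3}$$

In particular $R_m\le\kappa_*(|x|)+s^2/(x^2+\alpha)$, which proves the first assertion.

For the second, telescoping gives

$$\tfrac12\log(|\zeta|^2+\alpha)=\lim_{J\to\infty}\Big(\log J-\sum_{n=0}^{J-1}\operatorname{artanh}\frac{x_n}{x_n^2+s^2+1/3}\Big).$$

Fix $n$, and put $P=x_n^2+s^2$ and $w=P/(P+\frac13)$. By (2.1), (3.3) and $\operatorname{artanh}u\ge u+u^3/3$, it suffices to prove

$$\frac1P-\frac\eta{P^2}\le\frac1{P+1/3}+\frac{P-s^2}{3(P+1/3)^3}.$$

This is equivalent to

$$\eta\ge\frac w3-\frac{w^2(P-s^2)}{3P+1}=\frac{w-w^3}3+s^2w^2(1-w).$$

The right side is at most $\frac13$, and also at most $\frac2{9\sqrt3}+\frac4{27}s^2$. For $s\ge2/\pi$, (2.3) gives $\eta\ge0.306\,s$. This exceeds the first bound when $s\ge1.1$. It exceeds the second, convex bound at both ends of $[2/\pi,1.1]$, and hence throughout that interval. $\square$

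**Lemma 3.2.** *We have $I(s)\le3s^2$ for $0\le s\le0.1$, and $I(s)\le19.6\,s^2$ for $-0.1\le s\le0$.*

*Proof.* By (3.1), $R_m(x+is)\le R_m(|x|+is)$, so we assume $x\ge0$. Put

$$k=\frac{\rho_0}\rho,\qquad y=\frac{B^2(x-m)^2}{\rho_0\rho_m},\qquad\kappa=\log(C\rho_0)-2\Psi(x),$$

$$L=\log\frac\rho{\rho_0}-\frac{2Bs}\rho=k-1-\log k+\frac{s^2}\rho .$$

Formula (3.1) and Lemma 2.3(b) give

$$R_m\le(\kappa-2ky)+L-2(s^2+\eta)\Upsilon. \tag{3.4}$$

We estimate the three terms and then consider four regions.

*The first term.* The left side of (3.2) equals $C\rho_0(1-y)$, so $y\ge1-e^{-\kappa}$. Also $y\ge0$. By convexity, whenever $\kappa\le\bar\kappa$ with $\bar\kappa>0$, and $k_0>0$,

$$\kappa-2k_0y\le\big(\bar\kappa-2k_0(1-e^{-\bar\kappa})\big)_+ . \tag{3.5}$$

If $x\le m$, then $C\le(m^2+\alpha)/\rho_m\le(x^2+\alpha)/\rho_0$, so $\kappa\le\kappa_*(x)$. If $x\ge m$, then $y\le B^2/\rho_m\le\frac14$, so $\kappa\le\log\frac43$. The values of $\psi$ at $0.5$, $0.57$ and $0.65$ are, to five places, $-1.96351$, $-1.65441$ and $-1.37035$. Consequently

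$$\kappa\le1.443\ \ (x\ge0),\qquad \kappa\le0.882\ \ (x\ge0.07),\qquad \kappa\le0.495\ \ (x\ge0.15). \tag{3.6}$$

*The second term.* With $\sigma=B+s$, we have $L|_{s=0}=0$ and $\partial_sL=2s(\rho^{-1}+2B\sigma\rho^{-2})$. If $B\le q\sigma$, then

$$\frac1\rho+\frac{2B\sigma}{\rho^2}\le\frac{1+2q}\rho-\frac{2qx^2}{\rho^2}\le\frac{(1+2q)^2}{8qx^2}.$$

Taking $q=1$ and $q=1.8$ respectively gives

$$L\le\frac{9s^2}{8x^2}\quad(s\ge0),\qquad L\le\frac{1.47\,s^2}{x^2}\quad(-0.1\le s\le0). \tag{3.7}$$

*The third term.* Keep the first summand of $\Upsilon$ and apply Lemma 2.3(b) to the rest. For $x\le x_+$ and $|s|\le0.1$,

$$2\Upsilon\ge\frac{2x_++1}{\big((x_++\frac12)^2+0.01\big)^2}+\frac1{(x_++1)^2+0.26}.$$

Thus $2\Upsilon\ge5$ for $x\le0.25$. Together with (2.3), the same bound gives

$$2\eta\Upsilon\ge1.04\ \ (x\le0.07),\qquad 2\eta\Upsilon\ge0.60\ \ (x\le0.15),\qquad 2\eta\Upsilon\ge0.25\ \ (x\le0.25). \tag{3.8}$$

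*Region 1: $0\le s\le0.1$ and $x\le0.25$.* Here

$$s^2/\rho-2s^2\Upsilon\le s^2(0.23+s)^{-2}-5s^2\le0.042,$$

since the middle expression increases on $[0,0.1]$. On each interval $[x_-,x_+]$ in the table below, monotonicity gives $k\ge(x_-^2+0.23^2)/(x_-^2+0.33^2)\ge k_0$. As $k\le1$, (3.4)–(3.6) imply

$$R_m+2\eta\Upsilon\le Q:=\big(\bar\kappa-2k_0(1-e^{-\bar\kappa})\big)_++k_0-1-\log k_0+0.042 .$$

| $[x_-,x_+]$ | $\bar\kappa$ | $k_0$ | upper bound for $Q$ | lower bound for $2\eta\Upsilon$ |
|---|---|---|---|---|
| $[0,\,0.07]$ | 1.443 | 0.485 | 0.96 | 1.04 |
| $[0.07,\,0.15]$ | 0.882 | 0.507 | 0.52 | 0.60 |
| $[0.15,\,0.25]$ | 0.495 | 0.573 | 0.23 | 0.25 |

Hence $R_m\le0$ in this region.

*Region 2: $0\le s\le0.1$ and $x\ge0.25$.* We have $\rho_0/2-2Bs-s^2\ge\frac12(B-0.2)^2\ge0$, so $k\ge\frac23$. By (3.5) and (3.6), $\kappa-2ky\le0$. Also $\eta\ge0.96\,s^2$ by (2.3). Therefore (3.7) and Lemma 2.3(b) give

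$$R_m\le s^2\Big(\frac9{8x^2}-\frac{1.96}{x^2+0.26}\Big).$$

The bracket is positive only for $x<0.5918\ldots$, and its integral from $0.25$ to that point is $1.04\ldots$. Counting both signs of $x$, Regions 1 and 2 give $I(s)\le3s^2$.

*Region 3: $-0.1\le s\le0$ and $x\le0.15$.* By (3.5) and (3.6) with $k_0=1$, we have $\kappa\le2y$ for every $x\ge0$. For these $s$ we also have $1\le k\le(23/13)^2$. In the present region,

$$y\ge\frac{0.23^2}{0.15^2+0.23^2}\cdot\frac{0.35^2}{\frac14+\alpha}>\frac14 .$$

Hence

$$R_m\le\tfrac12(k-1)-\log k+s^2/\rho-2\eta\Upsilon .$$

On the stated range of $k$, $\frac12(k-1)\le\log k$. Moreover $s^2/\rho\le(10/13)^2<0.60$. By (3.8), $R_m\le0$.

*Region 4: $-0.1\le s\le0$ and $x\ge0.15$.* Since $\kappa\le2y\le2ky$, we have $R_m\le L\le1.47\,s^2/x^2$. Regions 3 and 4 give $I(s)\le2(1.47/0.15)s^2=19.6\,s^2$. $\square$

**Theorem 3.1.** *Let $\Lambda\subset\mathbb R$ be a nonempty set whose distinct points are at distance at least one. There are functions $g_\lambda$, $\lambda\in\Lambda$, holomorphic in $\operatorname{Im}z>-0.1$, such that $g_\lambda(\lambda)=1$, $g_\lambda$ vanishes on $\Lambda\setminus\{\lambda\}$, and*

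$$\sum_{\lambda\in\Lambda}|g_\lambda(\xi+is)|\le\frac{1-e^{-2t}}{2t}\,e^{I(s)},\qquad t=2\pi s. \tag{3.9}$$

*In particular, the sum is at most one on the real line. If $\Lambda+N=\Lambda$, then $g_{\lambda+N}(z+N)=g_\lambda(z)$.*

*Proof.* Write $z=\xi+is$, and set

$$\ell(\xi)=\min\{\operatorname{dist}(\xi,\Lambda),\tfrac12\},\qquad G=\{v\in\mathbb R:\operatorname{dist}(v,\Lambda)>\tfrac12\},$$

$$W(z)=\log\big(\sin^2\pi\ell(\xi)+\sinh^2\pi s\big).$$

The function $W$ is $C^1$ off $\Lambda$. It equals $2\log|\sin\pi(z-\lambda)|$ when $|\xi-\lambda|\le\frac12$, and $2\log\cosh\pi s$ when $\xi\in G$. Thus

$$\Delta W=4\pi\sum_{\lambda\in\Lambda}\delta_\lambda+2\pi^2\operatorname{sech}^2(\pi s)\,\mathbf 1_G(\xi). \tag{3.10}$$

We remove the last term with translates of $\Psi$. Fix $\lambda$. For $v\in G$, put $m(v)=|\lambda-v|>\frac12$ and $\zeta_v=\operatorname{sgn}(\lambda-v)(\xi-v)+is$. Define

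$$W_\lambda(z)=W(z)-2\log(\pi|z-\lambda|)-t+2\int_G(H_{m(v)}-\Psi)(\zeta_v)\,dv. \tag{3.11}$$

The integrand and its gradient vanish at $z=\lambda$. On bounded sets its second derivatives are $O(v^{-2})$ as $|v|\to\infty$. The integral therefore converges locally uniformly, and $W_\lambda$ extends continuously to $\lambda$ with value zero.

Lemma 2.3(a) and (3.10) give $\Delta W_\lambda=4\pi\sum_{\lambda'\ne\lambda}\delta_{\lambda'}$. The half-plane is simply connected, so $W_\lambda=\log|g_\lambda|$ for a unique holomorphic function with $g_\lambda(\lambda)=1$. It has double zeros at the other nodes. Uniqueness gives the assertion about translations.

To prove (3.9), let $z\notin\Lambda$, $S=S(\ell(\xi),s)$ and $T=\sum_\lambda|z-\lambda|^{-2}$. We claim that

$$2\int_G\Upsilon(z-v)\,dv=S-T. \tag{3.12}$$

For $x>0$, the function $2\Upsilon$ is minus the $x$-derivative of $\sum_n(x_n^2+s^2)^{-1}$. Its integral over $\mathbb R$ is therefore $S(\frac12,s)$. The integral of $2\Upsilon(z-v)$ over the cell $|v-\lambda|\le\frac12$ is $|z-\lambda|^{-2}$ if $|\xi-\lambda|\ge\frac12$. Otherwise it is $|z-\lambda|^{-2}+S(\frac12,s)-S$. The cells have disjoint interiors, and subtracting their contributions proves (3.12).

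If $v\in G$, then $\ell(\xi)\ge(\frac12-|\xi-v|)_+$, so $\eta(\zeta_v)\le1/S$. By (3.12) and the definition of $I$,

$$2\int_G(H_{m(v)}-\Psi)(\zeta_v)\,dv\le1-\frac TS+I(s).$$

This bound does not depend on $\lambda$. Insert it into (3.11), use (2.2), and sum over $\lambda$:

$$\sum_\lambda|g_\lambda(z)|\le\frac{e^{-t}\sinh t}{t}\cdot\frac TS\,e^{1-T/S}\cdot e^{I(s)} .$$

Since $ue^{1-u}\le1$, (3.9) follows. At the nodes it is immediate. $\square$

**Remark 3.1.** For $\Lambda=\mathbb Z$, the set $G$ is empty and $g_0(z)=e^{2\pi iz}(\sin\pi z/\pi z)^2$ is a modulated Fejér kernel. The sum in (3.9) then equals $(1-e^{-2t})/(2t)$. Thus every separated set obeys the same bound as the integers, both on the real line and for $s\ge2/\pi$.

For $N>0$, put $E_N(t)=1+N(e^{2t/N}-1)$. For each real $t$, this is nonincreasing in $N$, with limit $1+2t$.

**Corollary 3.1.** *If $|u_\lambda|=1$, then $g=\sum u_\lambda g_\lambda$ is holomorphic for $t>-\pi/5$ and satisfies $g(\lambda)=u_\lambda$. Moreover,*

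$$|g|^2E_3(t)<1\quad(-\pi/5<t\le4,\ t\ne0),\qquad |g|\le\frac1{2t}\quad(t\ge4). \tag{3.13}$$

*Proof.* The series converges pointwise with locally bounded partial sums, so $g$ is holomorphic. The second inequality follows from Lemma 3.1. Lemma 3.2 and $\log(\sinh t/t)\le t^2/6$ give

$$\log|g|<-t+\tfrac23t^2\quad(-\pi/5<t<0),\qquad\log|g|\le-t+\tfrac14t^2\quad(0\le t\le0.6).$$

There is nothing to prove where $E_3\le0$. Elsewhere, put $\varphi=-\frac12\log E_3$ and $Y=e^{2t/3}$. Then $\varphi(0)=0$, $\varphi'(0)=-1$, and $\varphi''=\frac43Y(3Y-2)^{-2}$ is decreasing. Consequently $(\varphi(t)+t)/t^2$ is decreasing. It equals $\frac23$ at zero and exceeds $0.4$ at $t=0.6$. This proves (3.13) for $t\le0.6$.

We have $\log|g|\le-0.51$ at $t=0.6$ and $\log|g|\le-\log8$ at $t=4$. By Lemma 3.1, $g$ is bounded between these lines. The three-lines theorem gives $\log|g|\le-0.23-0.46\,t$ there, so

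$$|g|^2E_3(t)\le e^{-0.46}(3Y-2)Y^{-1.38}.$$

The right side is largest at $Y=46/19$, where it is less than $0.99$. $\square$

## 4. Sharp Separation on a Circle

Throughout this section, $0<r<1$ and $N=1/(1-r^2)$. The number $N$ need not be an integer.

**Theorem 4.1.** *Let $a_j=re^{i\theta_j}$, $1\le j\le K$, and suppose that*

$$\operatorname{dist}(\theta_j-\theta_l,\,2\pi\mathbb Z)\ge2\pi(1-r^2)\qquad(j\ne l).$$

*Then $\{a_1,\dots,a_K\}$ is recoverable.*

*Proof.* Fix nonzero coefficients $c_j$. Suppose first that $N\ge3$. The set

$$\Lambda=\{N\theta_j/2\pi+Nn:\ 1\le j\le K,\ n\in\mathbb Z\}$$

has separation at least one. At the nodes belonging to $\theta_j$, prescribe $u_\lambda=e^{i\theta_j}c_j/|c_j|$. The function $g$ of Corollary 3.1 has period $N$ and tends uniformly to zero as $s\to\infty$.

Put $a=re^{2\pi iz/N}$. The condition $|a|<1$ means $E_N(t)>0$. It implies $E_3(t)>0$, and hence $t>-\frac32\log\frac32>-\pi/5$. Thus $g$ defines a holomorphic function of $a\in\mathbb D$ that vanishes at zero. The function $F(a)=\sqrt N\,(r/a)\,g(z)$ is therefore holomorphic in $\mathbb D$, and

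$$F^\sharp(a_j)=c_j/|c_j|,\qquad|F^\sharp(a)|^2=E_N(t)\,|g(z)|^2 .$$

For $t\le4$ and $t\ne0$, (3.13) gives $|F^\sharp|<1$. For $4\le t\le4N/3$, convexity gives

$$E_N(t)\le1+\tfrac34(e^{8/3}-1)t<4t^2,$$

so again $|F^\sharp|<1$. On the remaining disk, $t\ge4N/3$, the maximum principle gives

$$|F^\sharp|^2\le|F|^2\le\frac{9e^{8/3}}{64N}<1 .$$

By continuity $|F^\sharp|\le1$ on $|a|=r$, and Lemma 2.1 applies.

If $N<3$, then $K\le2$. For $K=1$, take $F=(c_1/|c_1|)d_{a_1}$. For $K=2$, we have $N\ge2$ and

$$\frac{|a_1-a_2|^2}{(1-|a_1|^2)(1-|a_2|^2)}\ge4N(N-1)\sin^2\frac\pi N\ge\frac{16(N-1)}N\ge8 .$$

Disk automorphisms preserve the left side. They also act unitarily on $H^2$ and permute the kernels up to unimodular factors. We may therefore assume that the two points are $\pm b$, with $b^2\ge\frac12$. For unimodular $u_1,u_2$, define

$$F(b\omega)=\Big[u_1\Big(\frac{1+\omega}2\Big)^2+u_2\Big(\frac{1-\omega}2\Big)^2\Big]\sqrt{\frac{2-\omega^2}{1-b^2\omega^2}} .$$

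Then $F^\sharp(b)=u_1$ and $F^\sharp(-b)=u_2$. The logarithm of the square root has nonnegative Taylor coefficients, so

$$|F^\sharp(b\omega)|\le\frac{1+|\omega|^2}2\sqrt{2-|\omega|^2}\le1 .$$

The last step is the arithmetic–geometric mean inequality, which is strict unless $|\omega|=1$. Lemma 2.1 completes the proof. $\square$

The converse counts the atoms of a Clark measure [7].

**Theorem 4.2.** *Let $a_j=r\omega_j$, $1\le j\le K$, where the $\omega_j$ are distinct and unimodular. Suppose that $\sum\bar\omega_j\delta_{a_j}$ solves (1.1) for the signal it represents. Then $K\le N$. If $K=N$, the points form a regular $N$-gon.*

*Proof.* Take $F$ from Lemma 2.2 and put $h(\omega)=N^{-1/2}\omega F(r\omega)$. This function is holomorphic near the closed unit disk and bounded there by one. It satisfies $h(0)=0$ and $h(\omega_j)=1$.

Wherever $|a|=r$ and $|F^\sharp(a)|=1$, the gradient of $\log|F^\sharp|$ vanishes. Hence $aF'(a)/F(a)=N-1$ at such a point. In particular, $\omega_jh'(\omega_j)=N$.

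The Herglotz measure of $(1+h)/(1-h)$ therefore has mass $1/N$ at each $\omega_j$. Its total mass is one, so $K\le N$.

If $K=N$, it has no other mass, and $|h|=1$ on the unit circle. The gradient condition then gives $\omega h'=Nh$ on the whole circle. Thus $h$ is a multiple of $\omega^N$, and all the numbers $\omega_j^N$ are equal. $\square$

**Corollary 4.1.** *The following statements hold on the circle $|a|=r$.*

(a) *The largest recoverable set has exactly $\lfloor N\rfloor$ points.*

(b) *A regular $n$-gon is recoverable if and only if $n(1-r^2)\le1$.*

(c) *The infimum of the angular separations that guarantee recoverability lies in $[2\pi/\lceil N\rceil,\,2\pi/N]$. It equals $2\pi(1-r^2)$ whenever $N$ is an integer.*

*Proof.* Parts (a) and (b), and the upper bound in (c), follow from the two theorems. For the lower bound, move one vertex of a regular $\lceil N\rceil$-gon slightly along the circle. By Theorem 4.2, the resulting set is not recoverable. $\square$

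## 5. An Example

Beyond the threshold, the solution of (1.1) can leave the circle entirely. Let $n\ge2$, $\omega_j=e^{2\pi ij/n}$ and $0<r<\varrho=\sqrt{1-1/n}$. Consider

$$f(z)=\sum_{j=1}^n\bar\omega_j\,d_{r\omega_j}(z)=n\sqrt{1-r^2}\,\frac{(rz)^{n-1}}{1-(rz)^n}.$$

On the larger circle $a=\varrho e^{i\theta}$, define

$$d\mu=A\,e^{i(n-1)\theta}\,\frac{1-q^2}{|1-qe^{in\theta}|^2}\,\frac{d\theta}{2\pi},\qquad q=\Big(\frac r\varrho\Big)^n,\quad A=n\sqrt{n(1-r^2)}\,\Big(\frac r\varrho\Big)^{n-1}.$$

Expanding the Poisson kernel shows that $\mu$ represents $f$. For $F(a)=\sqrt n\,(a/\varrho)^{n-1}$, the function $|F^\sharp|$ attains its maximum value one exactly on $|a|=\varrho$, and $d\mu=F^\sharp d|\mu|$. By Lemma 2.1, $\mu$ is the unique solution. It has norm $A$ and no atoms.

Take $n=50$ and $r=0.8$, the parameters of Fig. 1 in [13]. The expansion with fifty kernels has $\ell^1$ norm $50$. The solution of (1.1) lies on the circle of radius about $0.99$ and has norm about $0.0062$.

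## 6. Damped Exponentials

For $p=\nu+i\gamma$ in the upper half-plane, let

$$e_p(\tau)=\sqrt{2\gamma}\,e^{-\gamma\tau}e^{-i\nu\tau},\qquad\tau>0 .$$

These are unit vectors in $L^2(0,\infty)$. Define BP and recoverability as in (1.1), with all frequencies and all positive damping rates allowed in the minimization.

**Theorem 6.1.** *Fix $\gamma>0$. Every finite set $\{\nu_j+i\gamma\}$ with $|\nu_j-\nu_l|\ge4\pi\gamma$ for $j\ne l$ is recoverable. If $0<D<4\pi\gamma$, then $\{jD+i\gamma:|j|\le J\}$ is not recoverable for any sufficiently large $J$.*

*Proof.* Put $a=(p-i)/(p+i)$. Comparing inner products shows that $e_p\mapsto\frac{p+i}{|p+i|}d_a$ extends to a unitary map onto $H^2(\mathbb D)$. The duality of Section 2 therefore carries over with $F^\sharp(p)=\sqrt{\operatorname{Im}p}\,F(p)$. In Lemma 2.1 we may replace the circle by a horizontal line, using the multipliers $e^{i\tau p}$, $\tau\ge0$, in place of $a^n$.

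Apply Corollary 3.1 to the nodes $\nu_j/(4\pi\gamma)$ and the values $c_j/|c_j|$, and set

$$F(p)=\gamma^{-1/2}g\Big(\frac{p-i\gamma}{4\pi\gamma}\Big).$$

The upper half-plane corresponds to $t>-\frac12$, and $|F^\sharp|^2=(1+2t)|g|^2$. By (3.13), this is less than one for $t\ne0$. The first assertion follows.

For the second, choose $\epsilon>0$ such that $b=\epsilon+1/(2\gamma)$ satisfies $bD<2\pi$, and let $c_j=e^{-i\epsilon jD}$. If this expansion is optimal, take $F$ from Lemma 2.2 and put

$$h(z)=\sqrt\gamma\,e^{i\epsilon z}F(z+i\gamma).$$

Then $|h(z)|\le e^{-\epsilon\operatorname{Im}z}$ in the upper half-plane, and $h(jD)=1$. The gradient condition gives $h'(jD)=ib$. By the Herglotz representation, for every $Y>0$,

$$\frac2b\sum_{|j|\le J}\frac{Y}{j^2D^2+Y^2}\le\operatorname{Re}\frac{1+h(iY)}{1-h(iY)}\le\coth\frac{\epsilon Y}2 .$$

Fix $Y$ so large that the right side is less than $2\pi/(bD)$. As $J\to\infty$, the left side tends to $\frac{2\pi}{bD}\coth(\pi Y/D)$, which is larger. The expansion is therefore not optimal for large $J$. $\square$
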